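\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\bs}{\boldsymbol}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EW}{\mathbb{E}_W}
\newcommand{\Ep}{\mathbb{E}_{\bs\mu}}
\newcommand{\Vp}{\mathbb{V}_{\bs\mu}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\title{\bf Sharp logarithmic limits of the functional variance\\
for overparameterized non-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional variance (FV), the penalty term of the widely-applicable
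information criterion, has been proposed as an estimator of the generalization
gap of overparameterized neural networks on the basis of a theory for linear
models. We determine what can be guaranteed for an arbitrary regression model
with Gaussian noise. Let $\Delta$ be the Gibbs generalization gap at $n$ fixed
inputs, and let $L=\log(n/\Delta)$. When the truth is drawn from the prior,
$\E[\FV]/\Delta$ lies between $1/(2L+6)$ and $(L+3)/2$ for every architecture,
prior and number of parameters. As $L\to\infty$, its extreme values are
asymptotic to $\pi^2/(8L)$ and $L/2$. For a fixed truth, we find the smallest
possible ratio, with its exact leading constant, in terms of $L$ and the risk.
A single $\tanh$ unit with Gaussian inputs and a ridge prior attains the
logarithmic extremes: its gap can tend to one while its expected FV tends to
zero or to infinity.
\end{abstract}

\noindent{\it Keywords:} Bayesian inference, Generalization gap, Neural
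networks, Overparameterization, Stein's identity.

\section{Introduction}

A model with more parameters than observations may fit its training data much
better than it predicts new outcomes. The expected difference between the two
losses is the \textit{generalization gap}. Counting parameters says little about
this gap for a large neural network, and refitting the network many times is
expensive. One therefore wants an estimate computed from a single fit.

Information criteria supply such estimates. The criteria of \citet{akaike} and
\citet{takeuchi} apply to regular models, and the unbiased risk estimate of
\citet{stein} applies under Gaussian noise. The widely-applicable information
criterion (WAIC; \citealp{watanabe2010}) uses the \textit{functional variance}
(FV), the sum of the posterior variances of the individual log-likelihoods. Its
theory covers singular analytic models that stay fixed as the sample grows.
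\citet{okuno} carried FV to the overparameterized regime. They computed its bias
for ridge regression, approximated it by a Langevin process, and applied the
approximation to neural networks, appealing to linearization.

These results do not say how wrong FV can be when the model is neither fixed nor
close to linear. \citet{vehtari} observed that WAIC can be unreliable when some
of the individual posterior variances are large. \citet{iba} expressed the
difference from leave-one-out validation through third posterior cumulants, and
proved asymptotic unbiasedness when these are negligible. \citet{kariya} found
corrections of order $1/\log n$ to the expected FV in particular singular
models. To our knowledge, no comparison of FV with the gap has been available
that holds for all models at once.

We give such a comparison for the gap studied by \citet{okuno}, under Gaussian
noise, and show that it cannot be improved. The contributions are as follows:
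\begin{itemize}
\item \emph{Universal bounds:} On average over the prior, FV is correct up to a
factor of order $1+\log(n/\Delta)$ in every model (Theorem~\ref{thm:bayes}). At a
fixed truth, the same lower bound holds whenever the risk is at most a constant
multiple of the gap. We also determine how the bound deteriorates as the risk
grows (Theorem~\ref{thm:fixed}). All leading constants are exact.
\item \emph{Extremal networks:} A single neuron loses the full logarithmic
factor, in either direction, even when its gap is bounded and its prior and
likelihood are correctly specified (Theorem~\ref{thm:neuron}). Asymptotic
unbiasedness therefore does not extend to overparameterized networks in general,
even up to a constant factor.
\end{itemize}

The examples come from two-point priors and are easy to compute. The main work
is to prove that no other prior is worse. We show that, whenever FV is close to
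its lower limit, the posterior mean and variance of a fitted value respond to
the observation like those of a two-point distribution. The constants are then
variances of the hyperbolic secant law and of related laws.

Section~\ref{sec:results} states the bounds. Section~\ref{sec:examples} constructs
the extremal models and compares them with the linear case, and
Section~\ref{sec:conclusion} concludes. All proofs are in the supplementary
material.

\section{Theoretical limits of the functional variance}
\label{sec:results}

We write $\phi$ and $\Phi$ for the standard normal density and distribution
function, $x_\pm=\max\{\pm x,0\}$, and $x\sim y$ when $x/y\to1$.

\subsection{Problem setting}

We observe
\[
\bs y=\bs\mu_0+\bs\eps\in\mathbb R^n,
\]
where $\bs\eps$ has law $N_n(\bs0,\sigma_0^2\bs I_n)$ with known $\sigma_0$. We
measure outcomes in units of $\sigma_0$, so that $\sigma_0=1$. Let
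$g_{\bs\theta}$ be any regression model and let $\bs z_1,\dots,\bs z_n$ be given
inputs. A prior on $\bs\theta$ induces a probability distribution $\Pi$ of the
vector $\bs\mu=(g_{\bs\theta}(\bs z_i))_{i=1}^n$. We assume only that $\Pi$ is
not a point mass. With the likelihood $f(y_i\mid\mu_i)=\phi(y_i-\mu_i)$, the
posterior is
\[
\Pi(\diff\bs\mu\mid\bs y)\propto
\exp(-\|\bs y-\bs\mu\|_2^2/2)\,\Pi(\diff\bs\mu).
\]
Its expectation and variance are denoted by $\Ep$ and $\Vp$, and
$\hat{\bs\mu}:=\Ep[\bs\mu]$. We consider two settings:
\begin{itemize}
\item[(B)] $\bs\mu_0$ is drawn from $\Pi$, independently of $\bs\eps$;
\item[(F)] $\bs\mu_0$ is an arbitrary fixed vector, not necessarily in the model.
\end{itemize}
Let $\bs y^*$ be an independent copy of $\bs y$ given $\bs\mu_0$, and let $\E$
average over $(\bs\mu_0,\bs y,\bs y^*)$. Following \citet{okuno}, the Gibbs
generalization gap and the functional variance are
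\[
\Delta:=\frac12\,\E\,\Ep\big[\|\bs y^*-\bs\mu\|_2^2-\|\bs y-\bs\mu\|_2^2\big],
\qquad
\FV:=\sum_{i=1}^n\Vp[\log f(y_i\mid\mu_i)].
\]
We study the ratio $\rho$, with the help of the risk $R$ of the posterior mean:
\[
\rho:=\frac{\E[\FV]}{\Delta},\qquad R:=\E\|\hat{\bs\mu}-\bs\mu_0\|_2^2 .
\]
Unbiasedness means $\rho=1$.

\subsection{Sharp bounds on the functional variance}

The first theorem treats setting (B). It is proved in Supplement~\ref{sup:main}.

\begin{theorem}\label{thm:bayes}
In setting (B), $L:=\log(n/\Delta)$ is non-negative and $4\rho+1/\rho\le2L+6$.
In particular,
\[
\frac{\Delta}{2L+6}\le\E[\FV]\le\frac{L+3}{2}\,\Delta .
\]
Let $\rho_-(L)$ and $\rho_+(L)$ be the infimum and supremum of $\rho$ over all
$n$ and $\Pi$ with $\log(n/\Delta)=L$. Then, as $L\to\infty$,
\[
\rho_-(L)\sim\frac{\pi^2}{8L},\qquad \rho_+(L)\sim\frac L2 .
\]
\end{theorem}

No smoothness, moment or dimension condition is needed. In setting (B), the
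expected Gibbs training loss is $n/2$, the same as that of the true mean. Thus
$\Delta$ is the whole excess generalization loss, and $\rho$ is the factor by
which the criterion ``training loss $+$ FV'' misjudges it.

At a fixed truth, the answer also depends on the risk. For $L\ge1$ and
$\kappa\ge2$, let $\mathcal C(L,\kappa)$ be the class of all $(n,\Pi,\bs\mu_0)$
in setting (F) with
\[
\log(n/\Delta)\le L\quad\text{and}\quad R\le\kappa\Delta,
\]
and let $\rho_*(L,\kappa)$ be the infimum of $\rho$ over this class. Define
\begin{equation}\label{eq:J}
J(L,\kappa):=\min_{0\le w\le1}
\left\{\frac{\pi^3w^3}{24\kappa^2}+\frac{(\pi^2-4)(1-w)}{8L}\right\}.
\end{equation}

\begin{theorem}\label{thm:fixed}
As $L+\kappa\to\infty$ with $L\ge1$ and $\kappa\ge2$,
\[
\rho_*(L,\kappa)\sim J(L,\kappa).
\]
There is an absolute constant $c_0>0$ such that
$\rho_*(L,\kappa)\ge c_0/(L+\kappa^2)$ for all $L\ge1$ and $\kappa\ge2$. The
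supremum of $\rho$ over each class $\mathcal C(L,\kappa)$ is infinite.
\end{theorem}

The proof is also in Supplement~\ref{sup:main}. With
$w_0:=\kappa\{(\pi^2-4)/(\pi^3L)\}^{1/2}$, the minimum in \eqref{eq:J} is attained
at $\min\{w_0,1\}$, and
\[
J(L,\kappa)=
\begin{cases}
\dfrac{\pi^2-4}{8L}\Big(1-\dfrac{2w_0}{3}\Big)&(w_0\le1),\\[3mm]
\dfrac{\pi^3}{24\kappa^2}&(w_0\ge1).
\end{cases}
\]
Hence the risk has no first-order effect while $\kappa=o(L^{1/2})$, and it alone
determines the answer once $w_0\ge1$. In ridge regression, bounded $\kappa$ means
that the squared bias is at most of the order of the degrees of freedom.

Both theorems rest on an exact decomposition of FV. If $\mu_i$ is constant under
$\Pi$, it contributes to neither $\Delta$ nor FV, and we omit this $i$ from all
sums. For the other indices, put
\begin{gather*}
V_i:=\Vp[\mu_i],\qquad
c_i:=\hat\mu_i+\frac{\Ep[(\mu_i-\hat\mu_i)^3]}{2V_i},\qquad
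k_i:=\frac{\partial c_i}{\partial y_i},\\
r_i:=y_i-\hat\mu_i,\qquad b_i:=\hat\mu_i-c_i,\qquad s_i:=y_i-c_i=r_i+b_i.
\end{gather*}
We usually drop the index, and a prime denotes $\partial/\partial y_i$ at fixed
$\bs\mu_0$. For functions $h_i(\bs\mu_0,\bs y)$, write
\[
\EW[h]:=\frac1\Delta\sum_i\E[V_ih_i].
\]
The next lemma is proved in Supplement~\ref{sup:lemma}.

\begin{lemma}\label{lem:key}
In both settings, $R$ and $\E[\FV]$ are finite and
$\Delta=\sum_i\E[V_i]\in(0,\infty)$. Thus $\EW$ is the expectation under a
probability measure $W$. We have $k\ge0$ and
\begin{gather}
\hat\mu'=V,\qquad V'=-2bV,\qquad b'=V-k,\qquad s'=1-k,\label{eq:ode}\\
\Vp[\log f(y_i\mid\mu_i)]=V_i(s_i^2+k_i/2),\qquad
\rho=\EW[s^2+k/2].\label{eq:rho}
\end{gather}
If each $h_i$ is continuously differentiable in $y_i$, and $h$, $h'$ and $hb$
are $W$-integrable, then
\begin{equation}\label{eq:stein}
\EW[h']=\EW[h\,(\eps+2b)].
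\end{equation}
Moreover, $\rho>0$ and
\begin{equation}\label{eq:bias}
2\rho-1=\EW[s(2r-\eps)],\qquad
\rho-1=\tfrac14\,\EW[(2r-\eps)^2-1-2V].
\end{equation}
\end{lemma}

The point $c_i$ is the midpoint of the two-point distribution that shares its
first three moments with the posterior of $\mu_i$. Suppose that this posterior
has two narrow, distant modes and that $y_i$ lies near their midpoint. The fitted
value is then very sensitive to $y_i$, so $V_i$ is large. Both modes explain
$y_i$ about equally well, however, so the log-likelihood has little variance.
This is how FV comes to underestimate the gap.

\begin{remark}[Earlier identities]
The formula $\Delta=\sum_i\E[V_i]$ is known. It combines Stein's lemma with the
identity $\hat\mu'=V$ of \citet{hatsell}, and the same calculation appears for
non-linear regression in \citet{watanabe2009}. The derivatives of higher
posterior cumulants are treated by \citet{dytso2021}. Equations \eqref{eq:ode}
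are a form of the first Toda equations for an exponentially tilted measure
\citep{moser}. In setting (B), $\Delta$ and $4\E[\FV]$ are the total minimum mean
squared errors for estimating the $\eps_i$ and the $\eps_i^2$, respectively. An
error of the second kind appears in \citet{dytso2016}, in a bound on the
derivative of the first with respect to the signal-to-noise ratio.
\end{remark}

\begin{remark}[Convex penalties]
If $\Pi$ is log-concave, then $V\le1$ by the variance inequality of
\citet{brascamp}. Hence \eqref{eq:bias} gives $\rho\ge1/4$ in setting (F). In
setting (B), it gives $\rho\ge1/2$, because $\E[(2r-\eps)^2\mid\bs y]=r^2+V$.
Underestimation by an unbounded factor is therefore impossible for a linear
model with a log-concave prior.
\end{remark}

\begin{remark}[Gaussian noise]
Theorem~\ref{thm:fixed} fails if the noise is only required to have mean zero and
variance one. Take $n=1$ and $\mu_0=0$. Let $\eps=\pm x$ with probability
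$1/(2x^2)$ each, and $\eps=0$ otherwise. Let $\Pi$ give the points $-1,0,1$
weights proportional to $e^{-x/2},1,e^{-x/2}$. The posterior puts mass
$1-O(e^{-x/2})$ on the sign of $y$. As $x\to\infty$, we get $\Delta\sim1/x$ and
$R\sim1/x^2$, but $\E[\FV]=O(e^{-x/2})$.
\end{remark}

\section{Extremal models}
\label{sec:examples}

\subsection{Two-point priors}

For $a>0$ and $\eta\in\mathbb R$, let $\Pi_{a,\eta}$ be the prior under which the
$\mu_i$ are independent, with $\mu_i=2a$ with probability
$e^{2\eta}/(1+e^{2\eta})$ and $\mu_i=0$ otherwise. The results of this subsection
and the next are proved in Supplement~\ref{sup:examples}.

\begin{prop}\label{prop:two}
Under $\Pi_{a,\eta}$, the following asymptotic equivalents hold as $a\to\infty$.
\begin{center}
\begin{tabular}{llcccc}
\toprule
Case & Setting & $\eta$ & $\Delta/n$ & $\rho$ & $R/\Delta$\\
\midrule
(i) & (B) & $0$ & $\pi a\phi(a)$ & $\pi^2/(4a^2)$ & $1$\\
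(ii) & (B) & $-a^2$ & $2a^2e^{-2a^2}$ & $a^2$ & $1$\\
(iii) & (F), $\mu_{0i}=0$ & $-1$ & $\pi a\phi(a)/e$ & $(\pi^2-4)/(4a^2)$ & $1$\\
(iv) & (F), $\mu_{0i}=a$ & $0$ & $a\sqrt{2/\pi}$ & $\pi^2/(12a^2)$ & $a\sqrt{\pi/2}$\\
\bottomrule
\end{tabular}
\end{center}
In each case, the three quantities are positive, continuous in $a$, and
independent of $n$.
\end{prop}

With $L=\log(n/\Delta)$, cases (i)--(iii) give $\rho\sim\pi^2/(8L)$,
$\rho\sim L/2$ and $\rho\sim(\pi^2-4)/(8L)$, respectively. Case (ii) is a sparse
normal means model with signals at the detection threshold. Case (iv) gives
$\rho\,(R/\Delta)^2\to\pi^3/24$. The variable $w$ in \eqref{eq:J} is the share of
the gap produced by coordinates of type (iv), the rest being of type (iii).

\subsection{Application to neural networks}

These priors arise from overparameterization without any discrete parameter.
Consider the single unit
\begin{equation}\label{eq:neuron}
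g_{\bs\theta}(\bs z)=a\{1+\tanh(\bs\theta^\top\bs z-t)\},
\qquad\bs\theta\in\mathbb R^p,
\end{equation}
with fixed $a$ and $t$. We use the ridge prior
$N_p(\bs0,(\alpha n)^{-1}\bs I_p)$ of \citet{okuno} and independent inputs
$\bs z_i$ from $N_p(\bs0,\bs I_p)$. All expectations are conditional on the
inputs.

\begin{theorem}\label{thm:neuron}
Let $\alpha>0$ and $d_n>0$, and suppose that $L_n:=\log(n/d_n)\to\infty$. For
each of the following statements, there are $a_n$, $t_n$ and $p_n\ge n$ such
that model \eqref{eq:neuron} satisfies both $\Delta/d_n\to1$ and the statement,
in probability over the inputs:
\begin{itemize}
\item[(i)] in setting (B), $\rho L_n\to\pi^2/8$;
\item[(ii)] in setting (B), $\rho/L_n\to1/2$;
\item[(iii)] in setting (F) with true parameter $\bs\theta_0=\bs0$,
$\rho L_n\to(\pi^2-4)/8$ and $R/\Delta\to1$.
\end{itemize}
\end{theorem}

For $d_n=1$, the gap tends to one, whereas $\E[\FV]$ behaves like
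$\pi^2/(8\log n)$ in (i) and like $(\log n)/2$ in (ii). The construction takes
$p_n$ so large that the unit saturates, and so it lies outside the regime of
linearization. The discrepancy concerns the exact posterior. It cannot be
removed by making the Langevin approximation of FV more accurate.

\subsection{Comparison to the linear theory}

Let $\bs\mu=\bs X\bs\beta$ with the ridge prior, and let
$\bs H=\bs X(\bs X^\top\bs X+n\alpha\bs I_p)^{-1}\bs X^\top$. Then $V_i=H_{ii}$
and $s_i=r_i$. In setting (B), $\E[r_i^2]=1-H_{ii}$, and \eqref{eq:bias} gives
\[
\rho=1-\frac{\sum_iH_{ii}^2}{2\tr\bs H}\in[1/2,1].
\]
Neither logarithm occurs. In setting (F), \eqref{eq:bias} reduces to Lemma~2 of
\citet{okuno}:
\begin{equation}\label{eq:linear}
\E[\FV]-\Delta=\sum_iH_{ii}\Big\{-\frac32H_{ii}+(\bs H^2)_{ii}
+\big((\bs I_n-\bs H)\bs\mu_0\big)_i^2\Big\}.
\end{equation}

\begin{remark}[The signal term]
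Theorem~1 of \citet{okuno} asserts that \eqref{eq:linear} tends to zero in
probability for $N_p(\bs0,\bs\Sigma)$ covariates and fixed $\alpha$, provided that
$\tr\bs\Sigma$ and $p^{1/2}\|\bs\beta_0\|_\infty$ are bounded. This needs a further
condition on the true coefficient $\bs\beta_0$. Take
$\bs\beta_0=p^{-1/2}(1,\dots,1)^\top$ and $\bs\Sigma=\bs\beta_0\bs\beta_0^\top$, so
that both quantities equal one. Then $\bs\mu_0$ has independent standard normal
entries, and $\bs H=\bs\mu_0\bs\mu_0^\top/(\|\bs\mu_0\|_2^2+n\alpha)$. The first two
terms of \eqref{eq:linear} contribute $O(1/n)$ almost surely, and the third
contributes
\[
\frac{(n\alpha)^2\sum_i\mu_{0i}^4}{(\|\bs\mu_0\|_2^2+n\alpha)^3}
\longrightarrow\frac{3\alpha^2}{(1+\alpha)^3}>0 .
\]
The proof there bounds the coordinates of $\bs\beta_0$ in the singular basis of
$\bs X$ by $\|\bs\beta_0\|_\infty$, which fails in this example. A bias of this
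kind under strong priors was noted by \citet{ninomiya} and \citet{iba}. Our
results do not use the theorem in question.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For Gaussian regression with an arbitrary model, we found the worst-case ratio
of the expected FV to the Gibbs generalization gap. On average over the prior,
the loss is at most logarithmic, and one neuron attains it in both directions.
At a fixed truth, underestimation is governed by $J(L,\kappa)$, whereas
overestimation is unbounded. When the noise is Gaussian with known variance, the
statistic $\sum_iV_i$ used by \citet{watanabe2009} has no bias for this gap and
can be computed from the same posterior samples as FV. Our results concern
expectations at fixed inputs. They do not address the fluctuations of FV or
prediction at new inputs.

\clearpage
\appendix
\noindent{\Large\bf Supplementary material}

\section{Proof of the main theorems}
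\label{sup:main}

We first derive Theorems~\ref{thm:bayes} and~\ref{thm:fixed} from
Lemma~\ref{lem:key}, Proposition~\ref{prop:two} and the proposition below. We
then give two supporting lemmas and prove the proposition.

\begin{prop}\label{prop:limit}
Consider a sequence of problems, each in setting (B) or (F), and positive
numbers $L_j,\kappa_j$ with $\log(n_j/\Delta_j)\le L_j$ and
$R_j\le\kappa_j\Delta_j$. Suppose that
\[
\rho_j\to0,\qquad\rho_jL_j\to\lambda<\infty,\qquad
\rho_j^{1/2}\kappa_j\to\omega<\infty .
\]
Then there is $w\in[0,1]$ such that
\begin{equation}\label{eq:limit}
\frac{\pi^3w^3}{24\omega^2}+\frac{(\pi^2-4)(1-w)}{8\lambda}\le1,
\end{equation}
where $0/0:=0$ and $x/0:=\infty$ for $x>0$. If all the problems are in setting
(B), then $\lambda\ge\pi^2/8$.
\end{prop}

\subsection{Proof of Theorem~\ref{thm:bayes}}

In setting (B), the posterior is the conditional law of $\bs\mu_0$ given
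$\bs y$. Hence $\eps_i$ has conditional mean $r_i$ and conditional variance
$V_i$, and $R=\Delta\le n$. By \eqref{eq:bias}, the Cauchy--Schwarz inequality and
\eqref{eq:rho},
\begin{equation}\label{eq:cs}
(2\rho-1)^2=(\EW[sr])^2\le\rho\,\EW[r^2].
\end{equation}
For $x\ge0$, the inequality of arithmetic and geometric means gives
\[
Vr^2\le xV+V(r^2-x)_+\le xV+\tfrac14(V+r^2-x)_+^2 .
\]
Since $V+r^2=\E[\eps^2\mid\bs y]$ and $\mathbb P(\eps^2>v)\le e^{-v/2}$ for
$v\ge0$, Jensen's inequality yields
\[
\E[(V+r^2-x)_+^2]\le\E[(\eps^2-x)_+^2]
\le\int_0^\infty2v\,e^{-(x+v)/2}\,\diff v=8e^{-x/2}.
\]
Thus $\EW[r^2]\le x+2(n/\Delta)e^{-x/2}$, which equals $2L+2$ at $x=2L$.
Substituting in \eqref{eq:cs} and dividing by $\rho$ proves
$4\rho+1/\rho\le2L+6$.

In particular, $\limsup\rho_+(L)/L\le1/2$. Proposition~\ref{prop:limit} with
$\kappa_j=1$ gives $\liminf L\rho_-(L)\ge\pi^2/8$. In cases (i) and (ii) of
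Proposition~\ref{prop:two}, continuity allows us to choose $a\ge1$ with
$\Delta/n=e^{-L}$ for every large $L$, and then $a\to\infty$ as $L\to\infty$.
These two cases give the reverse inequalities. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

\textbf{Lower bound.}
Suppose that $L_j+\kappa_j\to\infty$ and that there are problems in
$\mathcal C(L_j,\kappa_j)$ with $\limsup\rho_j/J(L_j,\kappa_j)<1$. Taking $w=0$
and $w=1$ in \eqref{eq:J} shows that $\rho_jL_j$ and $\rho_j\kappa_j^2$ are
bounded, so $\rho_j\to0$. Proposition~\ref{prop:limit} applies along a
subsequence. With the $w$ that it provides,
\[
\limsup_j\frac{J(L_j,\kappa_j)}{\rho_j}
\le\lim_j\left\{\frac{\pi^3w^3}{24\rho_j\kappa_j^2}
+\frac{(\pi^2-4)(1-w)}{8\rho_jL_j}\right\}\le1,
\]
a contradiction.

\textbf{Attainment.}
It suffices to treat sequences along which $\kappa^2/L$ has a limit in
$[0,\infty]$. We use Proposition~\ref{prop:two}. If the limit is $0$, take case
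(iii) with $\Delta/n=e^{-L}$. Eventually $R/\Delta\le2$, and
$\rho\sim(\pi^2-4)/(8L)\sim J$. If the limit is $\infty$, take case (iv) with
$R/\Delta=\kappa$. Eventually $\Delta\ge n$, and
$\rho\sim\pi^3/(24\kappa^2)\sim J$.

Otherwise $L$ and $\kappa$ both diverge, and the minimizer in \eqref{eq:J} tends
to some $w\in(0,1]$. Take the product of two blocks. The first is of type (iv),
with its own ratio $R/\Delta$ equal to $(\kappa-2)/w$. The second is of type
(iii), with gap $e^{-L}$ per coordinate. The quantities $n$, $\Delta$, $R$ and
$\E[\FV]$ add over blocks. Choose the block sizes so that the share $w_j$ of the
first block in $\Delta$ satisfies $w_j\le w$ and $w_j\to w$. Eventually
$\Delta/n\ge e^{-L}$ and $R/\Delta\le(\kappa-2)+2$, and
\[
\rho\sim w_j\frac{\pi^3w^2}{24\kappa^2}+(1-w_j)\frac{\pi^2-4}{8L}\sim J .
\]

\textbf{Uniform bound.}
Considering $w\ge1/2$ and $w\le1/2$ separately gives
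$J\ge1/\{7(L+\kappa^2)\}$. Choose $K>0$ such that $\rho_*\ge J/2$ whenever
$L+\kappa\ge K$. The classes increase with $L$, so for all $L\ge1$ and
$\kappa\ge2$,
\[
\rho_*(L,\kappa)\ge\rho_*(L+K,\kappa)\ge\frac1{14(1+K)(L+\kappa^2)} .
\]

\textbf{No upper bound.}
Let $\bs\mu_0=\bs0$. Give $n-1$ coordinates independent $N(0,1)$ priors. Each has
gap $1/2$ and risk $1/4$. Independently, give the last coordinate the prior
$\Pi_{a,a^2}$ with $a=n^{1/2}/4$. Its risk is at most $4a^2=n/4$. By
\eqref{eq:two} below, it has $V=a^2\sech^2(a\eps)$ and $s=\eps-a$. Its gap is
therefore $\E[V]\sim a\sqrt{2/\pi}$, and by symmetry its expected FV is
$\E[V(\eps-a)^2]\ge a^2\E[V]$. Hence $\Delta\sim n/2$ and $R\le n/2$, so the
problem lies in $\mathcal C(1,2)$ for large $n$. Its ratio $\rho$ is at least a
constant multiple of $n^{1/2}$. \qed

\subsection{Supporting lemmas}

The first lemma turns the constraints on $n/\Delta$ and $R/\Delta$ into
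constraints on $W$. The second identifies the solutions of a limiting form of
\eqref{eq:stein}, in the manner of Stein's characterization of the normal law.

\begin{lemma}\label{lem:risk}
Let $m_i:=\hat\mu_i-\mu_{0i}$ and $M(x):=\Phi(-x)/\phi(x)$. In both settings, for
$x>0$,
\begin{gather}
W(|\eps|>x)^2\le\frac{nR}{\Delta^2}\int_{|v|>x}v^2\phi(v)\,\diff v,
\label{eq:tail}\\
\EW[m_+M(\eps)+m_-M(-\eps)]\le\frac{R}{2\Delta}.\label{eq:mills}
\end{gather}
\end{lemma}

\begin{proof}
Fix $\bs\mu_0$ and all noise coordinates except $\eps_i$, and regard $m=m_i$ as a
function of $v=\eps_i$. It is increasing with derivative $V$, and it grows at most
polynomially (Supplement~\ref{sup:lemma}). Integration by parts gives
\[
\int_{|v|>x}m'\phi\,\diff v
=\int_{|v|>x}v\,m\,\phi\,\diff v-\phi(x)\{m(x)-m(-x)\}
\le\int_{|v|>x}v\,m\,\phi\,\diff v .
\]
Average over the fixed variables, sum over $i$ and apply the Cauchy--Schwarz
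inequality to get \eqref{eq:tail}. Next,
\[
\int m_+m'\,\Phi(-v)\,\diff v
=\frac12\int m_+^2\phi\,\diff v-\frac12\lim_{v\to-\infty}m_+(v)^2
\le\frac12\int m_+^2\phi\,\diff v .
\]
Likewise, $\int m_-m'\,\Phi(v)\,\diff v\le\frac12\int m_-^2\phi\,\diff v$. Adding,
averaging and summing gives \eqref{eq:mills}.
\end{proof}

Let $\psi_1(x)=\sum_{l\ge0}(x+l)^{-2}$ be the trigamma function, and put
\[
v_\nu(\beta):=\frac14\left\{\psi_1\Big(\frac{\nu-\beta}2\Big)
+\psi_1\Big(\frac{\nu+\beta}2\Big)\right\}\qquad(|\beta|<\nu).
\]
This function is even and convex, hence increasing in $|\beta|$. From
$\psi_1(1)=\pi^2/6$, $\psi_1(1/2)=\pi^2/2$ and $\psi_1(3/2)=\pi^2/2-4$, we get
\begin{equation}\label{eq:values}
v_1(0)=\frac{\pi^2}4,\qquad v_2(0)=\frac{\pi^2}{12},\qquad
v_2(1)=\frac{\pi^2-4}4 .
\end{equation}

\begin{lemma}\label{lem:law}
Let $\nu\in\{1,2\}$, $\gamma\in[0,1]$, $A=(1-\gamma^2)^{1/2}$ and
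$z\in\mathbb R$, with $z=0$ if $\gamma=0$. Let $(U,B)$ be a random vector with
$|B|\le A$ such that
\begin{equation}\label{eq:law}
\E[\gamma\,\partial_UG+(A^2-B^2)\,\partial_BG-(z+\nu B)G]=0
\end{equation}
for all $G=G(U,B)\in C_c^\infty(\mathbb R^2)$. Then $A>0$, $|z|<\nu A$, and the
law of $B$ has a density that is positive on $(-A,A)$. This law is uniform if
$\nu=2$ and $z=0$. Moreover,
\[
\E[U^2]\ge(\gamma/A)^2\,v_\nu(z/A).
\]
\end{lemma}

\begin{proof}
We first exclude atoms at $B_0=\pm A$. Take $G=h(U)\chi((B-B_0)/\xi)$ with
$h,\chi\in C_c^\infty(\mathbb R)$ and $\chi(0)=1$, and let $\xi\downarrow0$. Since
$|A^2-B^2|\le2|B-B_0|$, the middle term of \eqref{eq:law} is uniformly bounded and
tends to zero pointwise. Therefore
\[
\E[\gamma h'(U)-(z+\nu B_0)h(U);\,B=B_0]=0 .
\]
By a cutoff, this extends to $h(U)=e^{\mathrm ixU}$, giving
\[
(\mathrm i\gamma x-z-\nu B_0)\,\E[e^{\mathrm ixU};\,B=B_0]=0 .
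\]
The first factor is non-zero for $x\ne0$. This is clear if $\gamma>0$, and if
$\gamma=0$ the factor is $\mp\nu$. Letting $x\to0$ gives $\mathbb P(B=B_0)=0$.
Hence $A>0$ and $|B|<A$ almost surely.

Change variables to $\tau=\artanh(B/A)$ and $Y=U-\gamma\tau/A$. In the
coordinates $(Y,\tau)$, the operator $\gamma\partial_U+(A^2-B^2)\partial_B$ is
$A\partial_\tau$. Let $\beta=z/A$ and $\Psi(\tau)=e^{-\beta\tau}\sech^\nu\tau$.
With $G=h_1(Y)h_2(\tau)/\Psi(\tau)$, equation \eqref{eq:law} becomes
\[
\E[h_1(Y)h_2'(\tau)/\Psi(\tau)]=0\qquad(h_1,h_2\in C_c^\infty(\mathbb R)).
\]
For each $h_1$, the locally finite signed measure
$\E[h_1(Y);\tau\in\diff x]/\Psi(x)$ thus has distributional derivative zero, and
so is a multiple of Lebesgue measure. It follows that $\tau$ is independent of
$Y$ and has density proportional to $\Psi$. Integrability of $\Psi$ forces
$|\beta|<\nu$.

Consequently $(1+\tanh\tau)/2$ has the beta distribution with parameters
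$(\nu-\beta)/2$ and $(\nu+\beta)/2$, which proves the claims about $B$. Its logit
$2\tau$ is distributed as the difference of the logarithms of two independent
gamma variables with these shapes. Hence $\tau$ has variance $v_\nu(\beta)$.
Conditioning on $Y$ in $U=Y+\gamma\tau/A$ proves the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

We drop the index $j$. Put $\Lambda=\rho^{-1/2}$, which tends to infinity and
may be assumed to be at least one. Define
\begin{gather*}
\ell=(V+b^2+\Lambda^2)^{1/2},\\
\Gamma=\Lambda/\ell,\qquad Z=\eps/\ell,\qquad S=\tanh\eps,\qquad
U=\Lambda s,\qquad B=b/\ell,
\end{gather*}
and $A=(1-\Gamma^2)^{1/2}$. Then $V/\ell^2=A^2-B^2$, and \eqref{eq:rho} gives
\begin{equation}\label{eq:small}
\EW[U^2]\le1,\qquad\EW[k]\le2\rho\to0 .
\end{equation}
The proof has five steps.

\textbf{The first step: A weak limit.}
For $x>(2\lambda)^{1/2}$, inequality \eqref{eq:tail} and $\kappa=O(\Lambda)$ give
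\[
W(|\eps|>x\Lambda)^2\le\kappa e^L\int_{|v|>x\Lambda}v^2\phi(v)\,\diff v
\le\exp\{(\lambda-x^2/2+o(1))\Lambda^2\}\to0 .
\]
The event here is $\{|Z|>x\Gamma\}$. Together with \eqref{eq:small}, this shows
that the laws of $(\Gamma,Z,S,U,B)$ under $W$ are tight. Pass to a weakly
convergent subsequence. We use the same letters for the limiting variables, and
write $\mathbb P_*$ and $\E_*$ for their law and expectation. By the portmanteau
theorem, $\E_*[U^2]\le1$ and, almost surely,
\begin{equation}\label{eq:support}
|B|\le A,\qquad Z^2\le2\lambda\Gamma^2,\qquad Z=0\ \text{ on }\{|S|<1\}.
\end{equation}
The last property holds because $|Z|\le|\artanh S|/\Lambda$ before the limit.

\textbf{The second step: The limiting equation.}
By \eqref{eq:ode}, $(V+b^2)'=-2bk$, so $\ell'=-Bk$. Hence
\begin{gather*}
\Gamma'=\Gamma Bk/\ell,\qquad Z'=(1+ZBk)/\ell,\qquad S'=1-S^2,\\
U'=\Lambda(1-k),\qquad B'=\ell(A^2-B^2)-(1-B^2)k/\ell .
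\end{gather*}
Let $G\in C_c^\infty(\mathbb R^5)$ and $h=G(\Gamma,Z,S,U,B)/\ell$. As
$\ell\ge\Lambda\ge1$,
\[
h'=\Gamma\,\partial_UG+(A^2-B^2)\,\partial_BG+O(k+\Lambda^{-1}),\qquad
h\,(\eps+2b)=(Z+2B)G,
\]
where the implied constant depends only on $G$. The functions $h$ and $hb$ are
bounded, so \eqref{eq:stein} applies. By \eqref{eq:small}, the error term vanishes
in the limit, and
\begin{equation}\label{eq:limF}
\E_*[\Gamma\,\partial_UG+(A^2-B^2)\,\partial_BG-(Z+2B)G]=0 .
\end{equation}
Take $G=G_1(\Gamma,Z,S)G_2(U,B)$, with $G_2$ ranging over a countable
$C^1$-dense subset of $C_c^\infty(\mathbb R^2)$. It follows that almost every
conditional law of $(U,B)$ given $(\Gamma,Z,S)$ satisfies \eqref{eq:law} with
$\nu=2$, $\gamma=\Gamma$ and $z=Z$. By \eqref{eq:support}, $Z=0$ when $\Gamma=0$.
Lemma~\ref{lem:law} therefore gives $A>0$ and
\begin{equation}\label{eq:cond}
\E_*[U^2\mid\Gamma,Z,S]\ge(\Gamma/A)^2\,v_2(Z/A)
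\end{equation}
almost surely. Set $\mathcal E=\{|Z|<A\}$ and $w=\mathbb P_*(\mathcal E)$.

\textbf{The third step: The contribution of $\mathcal E^c$.}
On $\mathcal E^c$ we have $0<A^2\le Z^2\le2\lambda\Gamma^2$ and
$v_2(Z/A)\ge v_2(1)$. In particular, $w=1$ if $\lambda=0$. By \eqref{eq:values}
and \eqref{eq:cond},
\begin{equation}\label{eq:part1}
\E_*[U^2;\mathcal E^c]\ge\frac{(\pi^2-4)(1-w)}{8\lambda}.
\end{equation}

\textbf{The fourth step: The contribution of $\mathcal E$.}
Before the limit, $m=\eps-s+b$, so $m/\ell=Z+B-U/(\Lambda\ell)$. The last term
tends to zero in $W$-probability. Dividing \eqref{eq:mills} by $\Lambda$ gives
\[
\EW\big[\Gamma^{-1}\{(m/\ell)_+M(\eps)+(m/\ell)_-M(-\eps)\}\big]
\le\kappa/(2\Lambda).
\]
Truncate each of $\Gamma^{-1}$, $M(\eps)$ and $M(-\eps)$ at a level $K$. They
become continuous functions of $\Gamma\in[0,1]$ and $S\in[-1,1]$. Pass to the weak
limit by Fatou's lemma, and then let $K\uparrow\infty$. With
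$\zeta=\artanh S\in[-\infty,\infty]$, $M(-\infty)=\infty$, $M(\infty)=0$ and
$0\cdot\infty=0$, we obtain
\begin{equation}\label{eq:risklim}
\E_*\big[\Gamma^{-1}\{(Z+B)_+M(\zeta)+(Z+B)_-M(-\zeta)\}\big]\le\omega/2 .
\end{equation}

Given $(\Gamma,Z,S)$, the variable $B$ has a positive density on $(-A,A)$. On
$\mathcal E$, the sum $Z+B$ therefore takes both signs with positive conditional
probability. Since \eqref{eq:risklim} is finite, $|S|<1$ and $\Gamma>0$ almost
surely on $\mathcal E$. By \eqref{eq:support}, $Z=0$ there, and so $B$ is
conditionally uniform on $(-A,A)$. Both $B_+$ and $B_-$ then have conditional mean
$A/4$. As $M(\zeta)+M(-\zeta)=1/\phi(\zeta)\ge\sqrt{2\pi}$, inequality
\eqref{eq:risklim} yields
\[
\E_*[A/\Gamma;\mathcal E]\le\omega\sqrt{2/\pi}.
\]
In particular, $w=0$ if $\omega=0$. H\"older's inequality gives
$w^3\le\E_*[A/\Gamma;\mathcal E]^2\,\E_*[(\Gamma/A)^2;\mathcal E]$. With
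\eqref{eq:values} and \eqref{eq:cond}, it follows that
\begin{equation}\label{eq:part2}
\E_*[U^2;\mathcal E]\ge\frac{\pi^2}{12}\,\E_*[(\Gamma/A)^2;\mathcal E]
\ge\frac{\pi^3w^3}{24\omega^2}.
\end{equation}
Adding \eqref{eq:part1} and \eqref{eq:part2} and using $\E_*[U^2]\le1$ proves
\eqref{eq:limit}.

\textbf{The fifth step: Setting (B).}
Here $R=\Delta$, so we may run the argument with $\kappa=1$. Then $\omega=0$ and
$w=0$, and the third step shows that $0<A^2\le2\lambda\Gamma^2$ almost surely.
Repeat the second step with $G=G(\Gamma,U,B)\in C_c^\infty(\mathbb R^3)$. Now
$h=G/\ell$ depends only on $\bs y$. Since $\E[\eps\mid\bs y]=r=s-b$,
\[
\EW[h\,(\eps+2b)]=\EW[h\,(s+b)]=\EW[BG]+O(\Lambda^{-2}).
\]
Thus \eqref{eq:limF} holds for these $G$ with $Z+2B$ replaced by $B$. Condition on
$\Gamma$ and apply Lemma~\ref{lem:law} with $\nu=1$ and $z=0$. This gives
\[
1\ge\E_*[U^2]\ge\frac{\pi^2}4\,\E_*[(\Gamma/A)^2]\ge\frac{\pi^2}{8\lambda},
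\]
as required. \qed

\section{Proof of Lemma~\ref{lem:key}}
\label{sup:lemma}

\textbf{The first part: Integrability.}
Since $\|\bs y-\bs\mu\|_2^2/2\le\|\bs y\|_2^2+\|\bs\mu\|_2^2$,
\[
\Ep[e^{\|\bs y-\bs\mu\|_2^2/2}]
=\Big(\int e^{-\|\bs y-\bs\mu\|_2^2/2}\,\Pi(\diff\bs\mu)\Big)^{-1}
\le C_\Pi\,e^{\|\bs y\|_2^2}
\]
for a finite constant $C_\Pi$. By Markov's inequality, the posterior probability
that $\|\bs y-\bs\mu\|_2^2/2$ exceeds $\|\bs y\|_2^2+\log C_\Pi+x$ is at most
$e^{-x}$. All posterior moments of $\bs y-\bs\mu$ therefore grow at most
polynomially in $\bs y$. In setting (F), they have finite moments of every order
under $\E$. The same holds in setting (B) by Jensen's inequality, because there
they are conditional moments of $\bs\eps$. In particular, $R$ and $\E[\FV]$ are
finite.

\textbf{The second part: Pointwise identities.}
The posterior is an exponential family with natural parameter $\bs y$. Writing
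$K_3$ and $K_4$ for the third and fourth posterior cumulants of $\mu_i$, we have
$\hat\mu'=V$, $V'=K_3$ and $K_3'=K_4$. Since $b=-K_3/(2V)$ and $k=c'$, equations
\eqref{eq:ode} follow, and
\[
2Vk=2V^2+K_4-K_3^2/V .
\]
Let $X=\mu_i-\hat\mu_i$ and $P=X^2+2bX-V$. Under the posterior, $P$ is orthogonal
to $1$ and $X$, and
\[
\Ep[P^2]=\Ep[X^4]-V^2-K_3^2/V=2Vk .
\]
Hence $k\ge0$. Also $(y_i-\mu_i)^2=(r-X)^2=r^2+V-2sX+P$, whose posterior variance
is $4s^2V+2Vk$. Dividing by four proves \eqref{eq:rho}.

\textbf{The third part: Integration by parts.}
We use Stein's lemma: if $\eps$ is standard normal and $F$ is absolutely
continuous with $\E|F'(\eps)|<\infty$, then $\E[\eps F(\eps)]=\E[F'(\eps)]$
\citep{stein}. We apply it to $\eps_i$, conditionally on $\bs\mu_0$ and the other
noise coordinates. Expanding the squares in the definition of $\Delta$ gives
\[
\Delta=\sum_i\E[\eps_i(\hat\mu_i-\mu_{0i})]=\sum_i\E[V_i].
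\]
This is positive because $\Pi$ is not a point mass and the posterior has the same
null sets as $\Pi$. Applying Stein's lemma to $hV$, whose derivative is
$V(h'-2bh)$, proves \eqref{eq:stein}.

Finally, let $u=2r-\eps$, so that $u'=1-2V$ and $\eps+2b=2s-u$. Since
$4Vb^2=K_3^2/V\le\Ep[X^4]$, the first part shows that $b$, $s$ and $u$ are square
integrable under $W$, and that $k$ and $V$ are integrable. Taking $h=s$ and $h=u$
in \eqref{eq:stein} gives
\[
1-\EW[k]=2\EW[s^2]-\EW[su],\qquad1-2\EW[V]=2\EW[su]-\EW[u^2].
\]
Together with \eqref{eq:rho}, these are equivalent to \eqref{eq:bias}. If
$\rho=0$, then $s=0$ almost surely under $W$, which contradicts the first
identity in \eqref{eq:bias}. \qed

\section{Proofs for the extremal models}
\label{sup:examples}

\subsection{Proof of Proposition~\ref{prop:two}}

The posterior factorizes, so we may take $n=1$. Here $c=a$, $k=0$ and $s=y-a$.
With $\tau=as+\eta$, the posterior odds of $2a$ against $0$ are $e^{2\tau}$, and
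\begin{equation}\label{eq:two}
\hat\mu=a(1+\tanh\tau),\qquad V=a^2\sech^2\tau,\qquad\FV=Vs^2 .
\end{equation}
Positivity is clear. Continuity in $a$, and the limits below, follow by dominated
convergence. We use the integrals
\[
\int\sech\tau\,\diff\tau=\pi,\quad
\int\tau^2\sech\tau\,\diff\tau=\frac{\pi^3}4,\quad
\int\sech^2\tau\,\diff\tau=2,\quad
\int\tau^2\sech^2\tau\,\diff\tau=\frac{\pi^2}6
\]
over $\mathbb R$, and recall that $R=\Delta$ in setting (B).

\textbf{Case (i).}
The density of $s$ is $e^{-a^2/2}\phi(s)\cosh(as)$. Hence
\[
\Delta=ae^{-a^2/2}\int\phi(\tau/a)\sech\tau\,\diff\tau\sim\pi a\phi(a).
\]
Inserting the factor $s^2=\tau^2/a^2$ gives $\rho\sim\pi^2/(4a^2)$.

\textbf{Case (ii).}
Let $x=y-2a$, so that $\tau=ax$, and let $q=(1+e^{2a^2})^{-1}$ be the prior mass
of $2a$. The product of $V$ and the density of $y$ is
$4a^2q\,\phi(x)/(1+e^{2ax})$. Pairing $x$ with $-x$ gives $\Delta=2a^2q$. Under
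$W$, the density of $x$ is at most $2\phi(x)$, and so
$\rho=\EW[(a+x)^2]=a^2+O(a)$.

\textbf{Case (iii).}
Now $as=\tau+1$, and the density of $y$ is
$\phi(a+s)=\phi(a)e^{-\tau-1}e^{-s^2/2}$. Therefore
\[
\Delta=\frac{a\phi(a)}e\int e^{-\tau}\sech^2\tau\;e^{-s^2/2}\,\diff\tau
\sim\frac{\pi a\phi(a)}e .
\]
Writing $e^{-\tau}=\cosh\tau-\sinh\tau$ and integrating by parts, we find that the
density $\pi^{-1}e^{-\tau}\sech^2\tau$ has mean $-1$ and second moment $\pi^2/4$.
Thus $a^2\rho=\EW[(\tau+1)^2]\to\pi^2/4-1$. Since $\hat\mu^2=e^{2\tau}V$, the risk
is given by the last display with $e^{-\tau}$ replaced by $e^\tau$. Hence
$R\sim\Delta$.

\textbf{Case (iv).}
Here $s=\eps$, so
$\Delta=a\int\phi(\tau/a)\sech^2\tau\,\diff\tau\sim a\sqrt{2/\pi}$. Inserting
$\tau^2/a^2$ gives $\rho\sim\pi^2/(12a^2)$. Finally,
$R=a^2\E[\tanh^2(a\eps)]\sim a^2$. \qed

\subsection{Proof of Theorem~\ref{thm:neuron}}

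Use the corresponding case of Proposition~\ref{prop:two}. For large $n$, choose
$a=a_n\ge1$ so that the gap under $\Pi_{a,\eta}$ equals $d_n$. Then
$a_n\to\infty$, and the two-point model has the asserted limits. It remains to
approximate this model for each fixed $n$.

Define $x$ by $\Phi(-x)=e^{2\eta}/(1+e^{2\eta})$, and put
$\varsigma_p=\{p/(\alpha n)\}^{1/2}$ and $t=\varsigma_px$. Given the inputs, the
prior law of $(\bs\theta^\top\bs z_i/\varsigma_p)_{i=1}^n$ is centered Gaussian
with covariance matrix $(\bs z_i^\top\bs z_l/p)_{i,l}$. Realize the inputs for all
$p$ from one infinite array. As $p\to\infty$, this matrix tends to $\bs I_n$
almost surely, and $\varsigma_p\to\infty$. The prior law of
$(g_{\bs\theta}(\bs z_i))_{i=1}^n$ therefore converges weakly to $\Pi_{a,\eta}$,
almost surely. In case (iii) we have $x>0$, so the true mean
$g_{\bs0}(\bs z_i)=a(1-\tanh t)$ tends to zero.

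All these priors and true means lie in the compact cube $[0,2a]^n$. Hence every
posterior moment converges at each $\bs y$, and so does the density of $\bs y$ in
either setting. These densities are bounded by $Ce^{-\|\bs y\|_2^2/4}$, and FV is
bounded by $C(1+\|\bs y\|_2^2)$, where $C$ depends only on $n$ and $a$. By
dominated convergence, $\Delta$, $R$ and $\E[\FV]$ converge almost surely to their
positive values in the two-point model. Choose $p_n\ge n$ so large that, with
probability at least $1-1/n$, all three have relative error at most $1/n$, and
set $t_n=\varsigma_{p_n}x$. The theorem follows. \qed

\end{document}
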